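# A Rounding of OneMax That Reverses the Phase Transition of the 1-ANT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ant colony optimization algorithm 1-ANT needs exponential time on OneMax if its evaporation factor is $\rho=O(n^{-1-\epsilon})$. We ask whether it can do better when it is told only a rounded function value. We present a rounding of OneMax to $\Theta(\sqrt{n/\log n})$ values on which the phase transition has the opposite direction. If $n^{-O(1)}\le\rho\le c\,n^{-3/2}/\sqrt{\ln n}$ for a small constant $c$, the optimization time is polynomial with high probability. If $\rho=\omega(n^{-3/2}/\sqrt{\ln n})$, it is superpolynomial with probability $1-o(1)$. The (1+1) EA needs time $2^{\Omega(\sqrt{n\log n})}$ on this function. In addition, we show that the scale of the rounding is forced. For $\rho=O(n^{-1-\epsilon})$, a monotone rounding with a unique optimum can be optimized efficiently only if its widest plateau in the upper half of the OneMax-values has width $\Theta(\sqrt{n\log n})$.

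## 1 Introduction

Runtime analyses of randomized search heuristics often aim at finding the parameter values that make a heuristic efficient. In Ant Colony Optimization (ACO), much attention has been paid to the evaporation factor $\rho$, which determines how far one solution moves the pheromone values.

Neumann and Witt (2006) introduced the 1-ANT, which updates its pheromone values whenever a new solution is at least as good as all earlier ones. For large $\rho$, it coincides with the (1+1) EA. On OneMax, its optimization time is with high probability $O(n^2)$ for $\rho=\Omega(n^{-1+\epsilon})$ and $2^{\Omega(n^{\epsilon/3})}$ for $\rho=O(n^{-1-\epsilon})$. Doerr and Johannsen (2007) refined the analysis between these ranges. Doerr, Neumann, Sudholt and Witt (2007) found transitions in the same direction for LeadingOnes and BinVal. The usual remedy is to change the algorithm so that the best solution is reinforced in every step (Gutjahr and Sebastiani, 2008; Neumann, Sudholt and Witt, 2009).

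In this paper, we keep the algorithm and give it less information. With small $\rho$, the 1-ANT fails because the best function value grows faster than the pheromone values can follow. However, it also learns from ties, and a tie does not make acceptance harder. Rounding the function values creates ties. Can the 1-ANT optimize a rounded version of OneMax in the range where it fails on OneMax itself?

We show that it can. For an explicit rounding $R$ and $n^{-O(1)}\le\rho\le c\,n^{-3/2}/\sqrt{\ln n}$, the optimization time is polynomial with probability $1-O(1/n)$. The upper end of this range is tight for $R$ up to the constant $c$. For $\rho=\Omega(n^{-3/2+\epsilon})$, and in particular for the (1+1) EA, the time is $2^{n^{\Omega(1)}}$ with overwhelming probability. To our knowledge, this is the first example where the 1-ANT is exponentially faster than the (1+1) EA. We also prove lower bounds for all monotone roundings with a unique optimum. For $\rho=O(n^{-1-\epsilon})$, they show that the widest plateau in the upper half of the OneMax-values must have width $\Theta(\sqrt{n\log n})$ for the 1-ANT to be efficient.

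The closest earlier result is due to Gutjahr and Sebastiani (2008). They found that small evaporation factors help on a combination of a needle and OneMax if the best solution is always reinforced and ties are rejected. Neumann, Sudholt and Witt (2009) showed that the (1+1) EA is also efficient on that example once it accepts ties. On $R$, it fails although it accepts ties.

Some of our ideas have precedents elsewhere. Raising a threshold in stages while a sampling distribution adapts is the principle of the cross-entropy method (Rubinstein, 1999). The failure of large $\rho$ on $R$ is caused by genetic drift, i.e., random fluctuations of the pheromone values, which Sudholt and Witt (2019) and Doerr and Zheng (2019) have studied for related algorithms. The potential function in our last proof is modeled on the moment duality of population genetics (see Krone and Neuhauser, 1997).

Section 2 describes the algorithm and the roundings. In Section 3, we compare the 1-ANT with a process that accepts every solution. Section 4 contains the runtime bounds and is followed by some conclusions. Estimates for sums of Poisson trials are proved in an appendix.

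## 2 The Algorithm

On the construction graph of Neumann and Witt (2006), the ant chooses the bits of $x\in\{0,1\}^n$ independently. An edge with pheromone value $\tau$ is used with probability $2n\tau$. An update replaces $\tau$ by $((1-\rho)\tau+\rho)/(1-\rho+2n\rho)$ on the ant's path and by $(1-\rho)\tau/(1-\rho+2n\rho)$ elsewhere. The result is restricted to $[\frac1{2n^2},\frac{n-1}{2n^2}]$.

Following Doerr and Johannsen (2007), we work with the probabilities themselves. For $0<\rho\le1$, let
$$r:=\frac{2n\rho}{1-\rho+2n\rho}.$$
Then $\rho\le r\le 2n\rho$ and $r=\Theta(\min\{1,n\rho\})$. Let $q_i$ be the probability of choosing $x_i=0$, and write $z_i:=1-x_i$.

**Algorithm 1 (1-ANT)**

1.) Set $q_i:=1/2$ for $1\le i\le n$.

2.) Construct $x$ by independently setting each $x_i$ to $0$ with probability $q_i$ and to $1$ otherwise.

3.) If $f(x)$ is at least the value of every earlier solution, *accept* $x$: replace each $q_i$ by $(1-r)q_i+rz_i$ and clip the result to $[1/n,1-1/n]$.

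4.) Go to 2.).

A *step* is the construction of one solution, and an *update* is a step whose solution is accepted. The optimization time is the number of steps until an optimum is constructed.

Let $D=D(x):=n-\text{OneMax}(x)$ be the number of zeros. We call $f$ a *rounding* if it is a non-increasing function of $D$ with the unique optimum $1^n$. A *plateau* is a maximal interval of $D$-values on which $f$ is constant. The *width* $w(f)$ is the largest number of integers from $[0,n/2]$ in one plateau. Our main example is
$$R(x):=-\left\lceil\sqrt{D(x)/h}\,\right\rceil,\qquad h:=\lceil(\ln n)/30\rceil .$$
It takes $\Theta(\sqrt{n/\log n})$ values. For $k\ge h$, the plateau of $R$ containing $k$ has $\Theta(\sqrt{k\ln n})$ elements.

On a rounding, a solution is accepted iff $D\le d$, where $d$ is the upper end of the plateau of the best solution so far. Initially, $d=n$. We call $(q,d)$ the *state* and define
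$$\lambda:=\sum_i q_i,\qquad v:=\sum_i q_i(1-q_i),\qquad F(k):=\mathrm{Prob}(D\le k).$$
These are the expectation, variance and distribution function of $D$ in the next step. Clipping changes each $q_i$ by at most $r/n$. Hence, the value $\lambda'$ after an update satisfies
$$|\lambda'-(1-r)\lambda-rD|\le r.\tag{1}$$

We use two standard tail bounds, both for a deviation by $y$ in a given direction. For a sum of $n$ independent variables with ranges of length at most $M$, Hoeffding's inequality gives the bound $e^{-2y^2/(nM^2)}$. For a martingale whose increments have absolute value at most $M$ and whose conditional variances sum to at most $V$, the inequality of Freedman (1975) gives
$$\exp\left(-\frac{y^2}{2V+2My/3}\right).\tag{2}$$
This includes Bernstein's inequality for independent summands. Throughout, $n$ is assumed to be sufficiently large.

## 3 1-ANT and the Neutral Process

The *neutral process* is Algorithm 1 with every solution accepted. Its coordinates are independent. Let $u(t)$ be its probability vector after $t$ updates, and let $q(t)$ be the vector of the 1-ANT after $t$ updates. Doerr and Zheng (2019) compare single bits of related algorithms with neutral bits. We need a comparison of whole vectors.

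**Lemma 1** *For every rounding, the two processes can be coupled such that $q_i(t)\le u_i(t)$ for all $i$ and $t$.*

**Proof:** Suppose that $q(t)\le u(t)$. The next accepted vector $z$ of the 1-ANT has the product distribution with means $q(t)$, conditioned on the decreasing event $\sum_i z_i\le d$. Under a product distribution, such a condition does not raise the probability of any increasing event (Harris, 1960). Hence, every increasing event is at least as likely for the next vector of the neutral process as for $z$. By Strassen (1965), the two vectors can therefore be coupled such that $z$ is not larger in any coordinate. The update rule is non-decreasing in $q_i$ and $z_i$, so the claim follows by induction. $\square$

Deep inside a plateau, the 1-ANT accepts everything. The next lemma shows that it is then unlikely to reach the far end. The clipping requires some care since it gives the neutral process a drift.

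**Lemma 2** *Let a rounding be constant on $k\le D\le k+b$. Let $8\le b\le V$, and assume that $V=n$ or $k+b\le n/4$. Consider the event that there are steps $s_0\le s_1\le T$ such that*

- *$\lambda\ge k+b$ holds in step $s_0$,*
- *the first solution with $D<k$ is constructed in step $s_1$, and*
- *$v\le V$ holds in all steps from $s_0$ to $s_1$.*

*For every $\rho$, its probability is at most $4T^2e^{-b^2/(2560V)}$.*

**Proof:** Let $\delta:=e^{-b^2/(2560V)}$. By (2), the probability that one of the first $T$ steps has $v\le V$ and $|D-\lambda|>b/4$ is at most $2T\delta$. Assume that there is no such step and that the event occurs.

Then $\lambda<k+b/4$ in step $s_1$. Let $s$ be the successor of the last step in $[s_0,s_1]$ with $\lambda\ge k+3b/4$. By (1), step $s$ satisfies
$$k+b/2-1\le\lambda\le k+b\quad\text{and}\quad v\le V.\tag{3}$$
All solutions from step $s$ to step $s_1$ have $D<k+b\le d$ and are accepted. In these steps, the run thus equals the neutral process started from the vector of step $s$ and driven by the same random numbers. We bound the probability that, for some $s\le T$ satisfying (3) and some $t<T$, this neutral process constructs a solution with $D<k$ after $t$ updates.

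Fix $t$. Let $g(y)$ be the expected total change over $t$ updates of a neutral coordinate started at $y\in[1/n,1-1/n]$. Two such coordinates driven by the same uniform random numbers stay ordered. Their expected difference is preserved by the unclipped update and is not increased by clipping. Hence, $g$ is non-increasing and 1-Lipschitz. By symmetry, $g(1-y)=-g(y)$. With $\gamma:=g(1/n)$, it follows that $|g|\le\gamma\le1/2$.

Let $G(q):=\sum_i g(q_i)$. The solution constructed after $t$ neutral updates from $q$ has independent bits. Its number of zeros has expectation $\lambda+G(q)$ and variance at most $v+n\gamma$.

*Case 1: $n\gamma\le20V$.* For each $t'<T$, the terms of $G(u(t'))$ are independent and, by symmetry, have expectation $0$. Since $g$ is non-increasing, Lemma 1 and Hoeffding's inequality yield
$$\mathrm{Prob}\bigl(G(q(t'))<-b/8\bigr)\le \mathrm{Prob}\bigl(G(u(t'))<-b/8\bigr)\le e^{-b^2/(128n\gamma^2)}\le\delta .$$
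We exclude these events for all $t'$ and all $t$ in this case, at a cost of at most $T^2\delta$. If (3) holds and $G(q)\ge-b/8$, the expectation is at least $k+b/4$ and the variance at most $21V$. By (2), $D<k$ then has probability at most $\delta$.

*Case 2: $n\gamma>20V$.* Now $V\ne n$, so (3) gives $\lambda\le n/4$. We have
$$g(y)\ge\gamma(1-2y)-2y(1-y).$$
For $y\le1/2$, this follows from $g(y)\ge\gamma-y$. For $y>1/2$, it follows from $g(y)\ge-\gamma$ and $\gamma\le y$. Summing up, $G(q)\ge\gamma(n-2\lambda)-2v\ge0.4\,n\gamma$. The expectation is thus at least $k+0.4\,n\gamma$, and the variance is at most $1.05\,n\gamma$. By (2), $D<k$ has probability at most $e^{-n\gamma/15}\le e^{-V}\le\delta$.

There are at most $T^2$ pairs $(s,t)$, so the total probability is at most $(2T+2T^2)\delta$. $\square$

## 4 1-ANT on Rounded OneMax

We first collect the estimates on $F$ needed in this section. They are proved in Appendix A. We write $y_+:=\max\{y,0\}$.

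**Lemma 3** *Let $k\ge0$ be an integer.*

*(a) $F(k-1)\le(k/\lambda)F(k)$.*

*(b) For integers $1\le s\le\ell\le k$, we have $F(k-s)/F(k)\ge F(k-\ell)^{s/\ell}$.*

*(c) If $k\ge\lambda-v$, then $F(k)\ge\frac14\exp(-(\lambda-k)_+^2/v)$.*

*(d) If all $q_i\le2/3$, then $F(k)\ge\frac14\exp(-12(\sqrt\lambda-\sqrt k)_+^2)$.*

### 4.1 Lower Bounds for All Roundings

We start with plateaus that are too wide. What counts as too wide depends on $\rho$, since large updates reduce the variance $v$.

**Theorem 4** *Let a rounding be constant on $k\le D\le k+b$.*

*(a) If $k+b\le n/2$ and $b=\omega(\sqrt n)$, then for every $\rho$ the optimization time is $2^{\Omega(b^2/n)}$ with probability $1-2^{-\Omega(b^2/n)}$.*

*(b) If $k+b\le n/4$, $b=\omega(1/r)$ and $b=o(rn)$, then it is $2^{\Omega(rb)}$ with probability $1-2^{-\Omega(rb)}$.*

**Proof:** Since the optimum is unique, $k\ge1$, so a solution with $D<k$ has to be constructed. Part (a) follows from Lemma 2 with $V=n$ and $s_0=1$.

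For part (b), let $V:=b/r=o(n)$, $L:=rb/7680$ and $T:=\lfloor e^L\rfloor$. The variable $X:=\sum_i|z_i-q_i|$ has expectation $2v$ and variance at most $v$. By (2), with probability at least $1-3e^{-L}$, all of the first $T$ steps satisfy
$$|D-\lambda|\le2\sqrt{vL}+2L\quad\text{and}\quad X\le2v+2\sqrt{vL}+2L .$$
We assume this. Before clipping, an update turns $v$ into $(1-r)^2v+r(1-r)X$. Clipping adds at most $r$. Using $2r\sqrt{vL}\le r^2v/2+2L$, we get
$$v'\le(1-r^2)v+2r\sqrt{vL}+2rL+r\le(1-r^2/2)v+5L .$$
After $t$ updates, therefore,
$$v\le ne^{-r^2t/2}+10L/r^2\le ne^{-r^2t/2}+V/2.$$

Suppose that the optimum is found within $T$ steps, and let $s_0$ be the first step with $\lambda\le n/3$. All deviations $|D-\lambda|$ are $O(\sqrt{nL})=o(n)$. Hence, no solution with $D<k$ precedes step $s_0$, and $\lambda\ge k+b$ holds in this step. By (1), the number $t$ of updates before it is $\Omega(\sqrt{n/L}/r)$, which means $r^2t=\Omega(\sqrt{n/V})$. As $n/V\to\infty$, this gives $v\le V$ from step $s_0$ on. Thus the event of Lemma 2 occurs, which has probability at most $4T^2e^{-3L}\le4e^{-L}$. $\square$

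We apply part (b) to the plateau of $R$ that contains $\lfloor n/5\rfloor$. If $r=\omega(\sqrt{(\ln n)/n})$, the optimization time on $R$ is $2^{\Omega(r\sqrt{n\ln n})}$ with probability $1-2^{-\Omega(r\sqrt{n\ln n})}$. For $\rho=\Omega(n^{-3/2+\epsilon})$ with $0<\epsilon\le1/2$, this time is $2^{\Omega(n^\epsilon)}$. For $r=1$, Algorithm 1 is the (1+1) EA, and the bound is $2^{\Omega(\sqrt{n\log n})}$.

Next, we consider plateaus that are too narrow. The proof follows the plan of Theorem 4 in Neumann and Witt (2006), showing that the best value moves away after few updates.

**Theorem 5** *Let $\rho=O(n^{-1-\epsilon})$ for a constant $0<\epsilon\le1$. Let $w$ be an integer with $n^{1/2-\epsilon/6}\le w=o(\sqrt{n\ln n})$. On every rounding of width at most $w$, the optimization time is $2^{\Omega(n\ln^2n/w^2)}$ with probability $1-2^{-\Omega(n\ln^2n/w^2)}$.*

**Proof:** Let
$$\Delta:=\left\lfloor\frac{\epsilon n\ln n}{480w}\right\rfloor,\qquad L:=\Delta^2/n,\qquad N:=\lceil n^{2\epsilon/3}\rceil .$$
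Then $2w\le\Delta=O(n^{1/2+\epsilon/6}\ln n)$, $L=\omega(\ln n)$ and $rN(\Delta+1)=o(\sqrt n)$. During the first $N$ updates, all $q_i$ are $1/2\pm o(1)$, so $v=(1/4-o(1))n$.

Call a state *regular* if $|\lambda-n/2|\le rN(\Delta+1)$ and $d\ge n/2-2\Delta$. With probability at least $1-2e^{-L}$, the first $e^L$ steps all have $|D-\lambda|\le\Delta$. If this holds and the optimum is found in these steps, then by (1) all states up to and including the one after update $N$ are regular. We show that the latter is unlikely.

Consider a regular state among these, and let $k:=\min\{d,\lfloor n/2\rfloor\}$. Lemma 3(c) gives $F(k)/F(d)\ge1/5$. Since $\lambda-(k-\Delta)\le3\Delta+o(\sqrt n)$, it also gives $F(k-\Delta)\ge e^{-40L}$. By Lemma 3(b), the next accepted solution has $D\le k-2w$ with probability
$$\frac{F(k-2w)}{F(d)}\ge\frac15e^{-80w\Delta/n}\ge\frac15n^{-\epsilon/6}.$$
Such an update decreases $k$ by at least $w$, and $k$ never increases. If the states remain regular, at most $2\Delta/w=O(n^{\epsilon/3}\ln n)$ of the $N$ updates are of this kind. By Chernoff bounds, this has probability $e^{-\Omega(n^{\epsilon/2})}\le e^{-L}$. $\square$

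**Corollary 6** *Let $\rho=O(n^{-1-\epsilon})$ for a constant $\epsilon>0$. If the 1-ANT optimizes a rounding $f$ in polynomial time with probability at least $n^{-O(1)}$, then $w(f)=\Theta(\sqrt{n\log n})$. In particular, $f$ takes $\Omega(\sqrt{n/\log n})$ values.*

**Proof:** We may assume $\epsilon\le1$. Theorem 4(a) excludes $w(f)=\omega(\sqrt{n\log n})$ along any subsequence of $n$. Theorem 5 with $w=\max\{w(f),\lceil n^{1/2-\epsilon/6}\rceil\}$ excludes $w(f)=o(\sqrt{n\log n})$ along any subsequence. $\square$

### 4.2 A Polynomial Upper Bound

We now show that the width left open by Corollary 6 works. The main idea is that the 1-ANT is unlikely to leave a plateau of $R$ while $\lambda$ lags far behind. Ties keep pulling $\lambda$ forward, so the probability of acceptance remains at least inverse polynomial.

**Theorem 7** *There is a constant $c>0$ with the following property. If $a$ is a constant and $n^{-a}\le\rho\le c\,n^{-3/2}/\sqrt{\ln n}$, then the optimization time of the 1-ANT on $R$ is $n^{O(1)}$ with probability $1-O(1/n)$. The degree of the polynomial depends only on $a$.*

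**Proof:** The *level* of a solution $x$ is $-R(x)$. The algorithm is on level $j$ if its best solution is, and it then accepts iff $D\le hj^2$. Before the first step, we assign it the level $m:=\lceil\sqrt{n/h}\rceil$. Let
$$K:=(n^2/r)^{1/(2h)},\qquad t_1:=\lceil\ln(10K^2)/r\rceil,\qquad N:=m\,(t_1+\lceil1/r\rceil).$$
Then $2\le K\le e^{15(a+2)}$. Call a state on level $j$ *good* if all $q_i\le2/3$ and
$$\lambda<h(j+K)^2.\tag{4}$$
We show that, with probability $1-O(1/n)$, the optimum is reached within $N$ updates and all earlier states are good.

First, we consider the $q_i$. The function $r\ln(n^2/r)$ is increasing on $(0,1]$, and $r\le2c/\sqrt{n\ln n}$. Hence,
$$Nr^2=O\bigl(m\,r\ln(n^2/r)/h\bigr)=O(c/\ln n)$$
with an absolute implied constant. Until it leaves $[1/3,2/3]$, a neutral coordinate is a martingale with increments at most $r$. By the Azuma–Hoeffding inequality, it leaves this interval within $N$ updates with probability at most $2e^{-1/(72Nr^2)}$. This is at most $2n^{-2}$ if $c$ is small enough. By Lemma 1, all $q_i$ stay at most $2/3$ during $N$ updates with probability $1-O(1/n)$.

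Second, we consider (4), which holds initially. Assume that it holds on level $j\ge1$. Let $\ell$ be the largest non-negative integer with $h(\ell+K)^2\le\lambda$, if there is one. Then $\ell<j$. Call the next update *premature* if $\ell$ exists and the accepted solution has level at most $\ell$. By repeated use of Lemma 3(a), this has probability at most
$$\frac{F(h\ell^2)}{F(h(\ell+1)^2)}\le\left(\frac{h(\ell+1)^2}{\lambda}\right)^{h(2\ell+1)}\le\left(1+\frac{K-1}{\ell+1}\right)^{-2h(\ell+1)}\le K^{-2h}=\frac r{n^2},$$
where the last inequality is Bernoulli's. If the update is not premature, the new level $j'$ satisfies $\lambda<h(j'+K)^2$. By (1),
$$\lambda'\le(1-r)\lambda+r(hj'^2+1)<h(j'+K)^2,$$
so (4) is preserved. Thus (4) fails within $N$ updates with probability at most $Nr/n^2=O(1/n)$.

Third, we count the updates on a level $j\ge1$. When the level is entered, (4) gives $\lambda-hj^2\le2hjK^2$. By (1), each update satisfies
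$$\lambda'-hj^2-1\le(1-r)(\lambda-hj^2-1).$$
After $t_1$ or more updates on this level, we therefore have
$$\lambda\le hj^2+hj/5+1\le h(j+0.1)^2 .$$
In a good state with this property, Lemma 3(d) shows that the next update leaves the level with probability at least
$$F(h(j-1)^2)\ge\tfrac14e^{-12\cdot1.21h}=\Omega(n^{-0.49}).$$
Since $1/r\ge\sqrt n$, the probability that $\lceil1/r\rceil$ such attempts all fail is $e^{-\Omega(n^{0.01})}$. A union bound over the $m$ levels completes the proof of our claim.

It remains to count the steps. By Lemma 3(d), a step in a good state is an update with probability at least $\frac14e^{-12K^2h}=n^{-O(1)}$. The expected number of steps spent in good states during the first $N$ updates is thus at most $4Ne^{12K^2h}=n^{O(1)}$. By Markov's inequality, $n$ times this bound is exceeded with probability at most $1/n$. $\square$

The degree obtained in this proof is very large, and we have not tried to reduce it. The theorem does not bound the expected time of a single run, but restarts after the stated number of steps give a polynomial expected time. The condition $\rho\ge n^{-O(1)}$ is necessary. During the first $1/(6r)$ steps, all $q_i$ are at least $1/3$, so each of these steps finds the optimum with probability at most $(2/3)^n$.

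### 4.3 A Matching Bound on the Evaporation Factor

For $R$, Theorems 4 and 7 leave a gap of order $\log n$ in $\rho$. In this gap, a small fraction of the $q_i$ can drift close to $1$. These bits later contribute much to $\lambda$ but little to $v$, which makes the plateaus too wide. To prove this, we bound the effect of acceptance on a single bit.

**Lemma 8** *Let $a>0$ be a constant, and consider a state with $F(d)\ge n^{-a-1}$ and $v\ge n^{0.98}$. Let $z$ belong to the next accepted solution, and let $\hat q_i:=\mathrm{Prob}(z_i=1)$.*

*(a) If $|c_i|\le M$ for all $i$, then $\mathrm{Var}(\sum_ic_iz_i)=O(M^2n\ln n)$.*

*(b) There is $\theta=O(\sqrt{(\ln n)/v})$ such that $q_i(1-\theta(1-q_i))\le\hat q_i\le q_i$ for all $i$.*

**Proof:** By Hoeffding's inequality, $|\sum_ic_i(z_i-q_i)|\ge yM\sqrt n$ holds for the accepted solution with probability at most $\min\{1,2n^{a+1}e^{-2y^2}\}$. Integration gives (a).

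For (b), let $F_i$ be the distribution function of the unconditioned number of zeros outside position $i$. By (2), $\lambda-d\le O(\sqrt{v\ln n})$. With $\ell:=\lceil\sqrt{v\ln n}\rceil$, Lemma 3(c) gives $F_i(d-\ell)\ge n^{-O(1)}$. By Lemma 3(b),
$$0\le\theta_i:=\frac{F_i(d)}{F_i(d-1)}-1\le F_i(d-\ell)^{-1/\ell}-1=O\bigl(\sqrt{(\ln n)/v}\bigr).$$
The claim follows from $\hat q_i=q_iF_i(d-1)/F(d)=q_i/(1+\theta_i(1-q_i))$. $\square$

**Theorem 9** *Let $\rho=\omega(n^{-3/2}/\sqrt{\ln n})$. For every constant $a>0$, the probability that the 1-ANT optimizes $R$ within $T:=n^a$ steps is $o(1)$.*

**Proof:** Theorem 4(b) covers $r>n^{-1/2}\ln n$, so we assume $r\le n^{-1/2}\ln n$. Let $\alpha:=(r\sqrt{n\ln n})^{1/2}$. Then $\alpha\to\infty$, $\alpha\le(\ln n)^{3/4}$ and $r=n^{-1/2+o(1)}$.

Call a state *open* if $F(d)\ge n^{-a-1}$. A *failure* is a step with $|D-\lambda|>\sqrt{(a+1)n\ln n}$ or an update in a state that is not open. The first $T$ steps contain a failure with probability $O(1/n)$. Let $S$ be the event that they contain the optimum but no failure. We show $\mathrm{Prob}(S)=o(1)$.

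The processes below are indexed by updates. We stop them when a state is not open or when a solution constructed in a failure has been accepted. On $S$, this does not happen before the optimum is found.

We need two observations. After a step without failure, $d$ exceeds that step's value of $\lambda$ by at most $O(\sqrt{n\ln n})$, since all plateaus of $R$ have size $O(\sqrt{n\ln n})$. Moreover, $d$ never increases, and $\lambda'\le\max\{\lambda,d+1\}$ by (1). This gives the first observation.

(A) On $S$, during the first $T$ steps, $\lambda$ never exceeds an earlier value by more than $O(\sqrt{n\ln n})$.

Next, let $W:=\sum_i(1-q_i)^2=n-\lambda-v$. An unclipped neutral update increases $W$ by $r^2v$ in expectation. As $\hat q_i\le q_i$, conditioning on acceptance does not reduce this expectation. Clipping costs at most $2r$. The new value of $W$ is affine in $z$ with coefficients of absolute value at most $2r$, so Lemma 8(a) applies.

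(B) In an open state with $v\ge n^{0.98}$, the change of $W$ in an update has expectation at least $n^{-0.03}$, variance at most $n^{o(1)}$ and absolute value at most $2rn$.

*The variance becomes small.* We count updates from the first state with $\lambda\le n/5$, in which $\lambda=n/5-o(n)$. Let $t^*$ be the first time at which $\lambda\le n^{0.99}$ or $v\le\lambda/\alpha$ or the process is stopped. Before $t^*$, we have $v\ge n^{0.98}$. Since $0\le W\le n$, (B) gives $E(t^*)\le n^{1.03}$. Hence, $t^*\le n^{1.04}$ with probability $1-o(1)$.

We claim that $\lambda>n^{0.99}$ at time $t^*$ with probability $1-o(1)$. Let $j_0:=(\ln n)/\alpha$ and $J:=n^{0.02}$, and define
$$\frac1{j_t}:=\max\left\{\frac1{j_0}-\frac{tr^2}{16},\ \frac1J\right\},\qquad Z_t:=\sum_iq_i(t)^{j_t}.$$

Consider a time $t<t^*$, and write $j:=j_{t+1}$. The parameter of Lemma 8(b) satisfies $\theta\le rj/16$. Indeed, if $t<16/(r^2j_0)$, then $\lambda$ has so far changed by $O(tr\sqrt{n\ln n})=O(n/\alpha)$. Hence, $v\ge n/(6\alpha)$ and
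$$\theta=O\bigl(\sqrt{\alpha(\ln n)/n}\bigr),\qquad\text{whereas}\qquad rj\ge rj_0=\alpha\sqrt{(\ln n)/n}.$$
For larger $t$, we have $\theta\le n^{-0.49+o(1)}$ and $rj=rJ=n^{-0.48+o(1)}$.

Fix a coordinate, drop its index, and let $p:=1-q$. Before clipping, the update multiplies $q$ by $1+Y$, where $Y=rp/q$ with probability $\hat q$ and $Y=-r$ otherwise. Lemma 8(b) gives $\hat q\ge q/2$ and $1-\hat q\ge p$, and we obtain
$$E(Y)=\frac{r(\hat q-q)}q\ge-\frac{r\theta p}q,\qquad E(Y^2)\ge r^2\left(\frac{p^2}{2q}+p\right)\ge\frac{r^2p}{2q}.$$
Since $j\to\infty$ and $jr\to0$, Taylor's formula gives $(1+Y)^j\ge1+jY+j^2Y^2/4$. With $\eta:=j^2r^2/16\le1$, it follows that
$$E\bigl((1+Y)^j\bigr)\ge1+\eta p/q\ge(1+p/q)^\eta=q^{-\eta}.$$
By definition, $j-j_t\le\eta$. Thus $E((q(1+Y))^j)\ge q^{j-\eta}\ge q^{j_t}$.

Clipping changes $Z_{t+1}$ by at most $rJ$, so the conditional expectation of $Z_{t+1}-Z_t$ is at least $-rJ$. By Lemma 8(a) with $M=rJ$, its conditional variance is at most $n^{0.04+o(1)}$. Over at most $n^{1.04}$ updates, the expected losses sum to at most $n^{0.56+o(1)}$ and the variances to at most $n^{1.08+o(1)}$. Chebyshev's inequality for the stopped martingale part yields $Z_{t^*}\ge Z_0-n^{0.6}$ with probability $1-o(1)$. By convexity, $Z_0\ge n6^{-j_0}=n^{1-o(1)}$. Since $\lambda\ge Z_t$ at every time $t$, the claim follows.

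On $S$, apart from an event of probability $o(1)$, we therefore reach a state with
$$\lambda=:\lambda^*>n^{0.99}\quad\text{and}\quad v\le\lambda^*/\alpha$$
before the optimum is found.

*A nearby plateau is not crossed.* Let $[k,k+b]$ be the plateau of $R$ containing $\lfloor\lambda^*-n^{0.6}\rfloor$, and let $V:=4k/\alpha$. Then $b=\Theta(\sqrt{k\ln n})$, and currently $v<V/2$. By (A), $k+b\le\lambda^*\le n/4$, and no solution with $D<k$ has been constructed yet. Up to the step that constructs the first one, (1) gives $\lambda\ge k-1$. Together with (A), this shows $\lambda=\lambda^*\pm O(n^{0.6})$ in this period.

Suppose that $v$ exceeds $V$ in this period. An update changes $v$ by at most $rn$. So there is an interval of updates in which $v\ge V/2\ge n^{0.98}$ throughout and $v$ grows by at least $V/2-rn$. In this interval, $W=n-\lambda-v$ decreases by at least $n^{0.98}$.

For a fixed interval of length $s$, (B) shows that this requires a martingale deviation of at least $n^{0.98}+sn^{-0.03}$. The total variance is at most $sn^{o(1)}$, and the increments are at most $4rn$. By (2), the probability is at most $e^{-n^{0.4}}$. There are at most $T^2$ intervals, so we may assume that $v\le V$ throughout the period.

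Then the event of Lemma 2 occurs for one of the at most $n$ plateaus with $k\ge n^{0.98}$ and $k+b\le n/4$, using $V=4k/\alpha\ge b$. For each of them, $b^2/V=\Omega(\alpha\ln n)$. The total probability is at most $4nT^2e^{-\Omega(\alpha\ln n)}=o(1)$. $\square$

## Conclusions

For $n^{-O(1)}\le\rho\le c\,n^{-3/2}/\sqrt{\ln n}$, the failure of the 1-ANT on OneMax can be removed by discarding information. With high probability, the rounding $R$ is then optimized in polynomial time, while the (1+1) EA needs exponential time. We have determined the order of the largest evaporation factor that is efficient on $R$, and the order of the width that any efficient rounding must have if $\rho=O(n^{-1-\epsilon})$.

It remains open whether a different rounding is efficient when $\rho$ lies between our threshold and $n^{-1-\epsilon}$. For $\rho\ge n^{-3/2+\epsilon}$ in this range, Corollary 6 and Theorem 4 show that such a rounding needs a plateau of width $\Theta(\sqrt{n\log n})$ early in the run and much narrower ones later.

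## A Appendix

### Sums of Poisson Trials

The following standard arguments apply to every sum $D=\sum_i z_i$ of independent Poisson trials with success probabilities $q_i\in(0,1)$.

**Proof of Lemma 3:** Part (a) follows from
$$kF(k)\ge E\bigl(D\cdot\mathbf 1_{D\le k}\bigr)=\sum_iq_i\,\mathrm{Prob}(D-z_i\le k-1)\ge\lambda F(k-1).$$

The sequence $F$ is the convolution of the distributions of the $z_i$ with the indicator of the non-negative integers. Convolution preserves log-concavity of sequences without internal zeros, so $\ln F$ is concave. Hence,
$$F(k-s)\ge F(k)^{1-s/\ell}F(k-\ell)^{s/\ell}\ge F(k)\,F(k-\ell)^{s/\ell},$$
which is (b).

For (c) and (d), we use that an integer mean of a sum of independent Poisson trials is also its median (Jogdeo and Samuels, 1968). If $k\ge\lambda$, this gives $F(k)\ge1/2$, since either $F(k)=1$ or we can raise the $q_i$ until the mean is $k$.

Now let $k<\lambda$, and choose $\tilde q_i\in[0,1]$ with sum $k$. With these success probabilities, $D\le k$ has probability at least $1/2$. The Cauchy–Schwarz inequality, applied to the likelihood ratio of the two product distributions, yields
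$$\frac14\le F(k)\prod_i\left(1+\frac{(q_i-\tilde q_i)^2}{q_i(1-q_i)}\right)\le F(k)\exp\left(\sum_i\frac{(q_i-\tilde q_i)^2}{q_i(1-q_i)}\right).$$
For (c), take $\tilde q_i:=q_i-q_i(1-q_i)(\lambda-k)/v$. The last sum then equals $(\lambda-k)^2/v$. For (d), take $\tilde q_i:=q_ik/\lambda$. The sum is then at most $3(\lambda-k)^2/\lambda\le12(\sqrt\lambda-\sqrt k)^2$. $\square$
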